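# Sharp Gap-Dependent Convergence for Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning (Hasselt, 2010) is the standard remedy for overestimation in Q-learning, but its time complexity has remained undetermined. For the synchronous algorithm with a constant learning rate, Zhao et al. (2021) showed that $\tilde O(H^7/\epsilon^2)$ iterations give accuracy $\epsilon$, where $H=1/(1-\gamma)$ is the effective horizon. We improve this bound for every MDP and determine how the complexity depends on the action gap $\Delta$. For $\epsilon\in(0,1]$ and $\Delta\in[0,1]$, the unmodified algorithm needs $\tilde O(\Psi)$ iterations, where
$$\Psi=\max\left\{\frac{H^3}{\epsilon^2},\ \min\left\{\frac{H^5}{\Delta^2},\frac{H^5}{\epsilon\Delta},\frac{H^6}{\epsilon^2}\right\}\right\}.\tag{1}$$
In particular, its last iterate attains the minimax order $H^3/\epsilon^2$ when $\Delta\ge H\epsilon$. We prove a matching lower bound in all four regimes, for every constant learning rate and from zero initialization. For large $H$ and $D\ge\mathrm{poly}(H/\epsilon)$ state-action pairs, the worst-case complexity is $\Theta(\Psi\ln D\,\ln(H/\epsilon))$, so the logarithmic factors are also sharp.

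## 1 Introduction

Q-learning (Watkins and Dayan, 1992) uses one noisy table both to choose a greedy action and to evaluate it, which biases its estimates upward. Double Q-learning (Hasselt, 2010) gives these two tasks to different tables. This makes the algorithm harder to analyze, because its mean update is neither monotone nor continuous.

Xiong et al. (2020) obtained the first finite-time guarantee, using polynomial learning rates. Zhao et al. (2021) then proved the complexity $\tilde O(H^7/\epsilon^2)$ for a constant learning rate. To our knowledge, this is the best published bound. It is far above both the rate $H^4/\epsilon^2$ of Q-learning (Li et al., 2024) and the minimax rate $H^3/\epsilon^2$ (Azar et al., 2013).

These analyses pay for disagreement between the two tables at every iteration. If the optimal actions are separated from the others, however, the two greedy policies should eventually coincide. This leads to the following question.

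*Can double Q-learning reach the minimax order under an action gap? If so, how large must the gap be, and what is the complexity below that threshold?*

Table 1 summarizes our answer.

**Table 1:** Synchronous double Q-learning with a constant stepsize. Constants and logarithms are omitted.

| | Action gap | Stepsize | Time complexity | Matching lower bound |
|---|---|---|---|---|
| Zhao et al. (2021) | any | $\epsilon^2/H^6$ | $H^7/\epsilon^2$ | no |
| **This work** | $\Delta\le\epsilon/H$ | $\epsilon^2/H^5$ | $H^6/\epsilon^2$ | yes |
| **This work** | $\epsilon/H\le\Delta\le\epsilon$ | $\epsilon\Delta/H^4$ | $H^5/(\epsilon\Delta)$ | yes |
| **This work** | $\epsilon\le\Delta\le H\epsilon$ | $\Delta^2/H^4$ | $H^5/\Delta^2$ | yes |
| **This work** | $\Delta\ge H\epsilon$ | $\epsilon^2/H^2$ | $H^3/\epsilon^2$ | yes |

### 1.1 Our contributions

Theorem 1 bounds the error under a constant stepsize $\alpha$. It lowers the non-vanishing term $\tilde O(H^3\sqrt\alpha)$ of Zhao et al. (2021) by a factor of at least $\sqrt H$ on every MDP. The factor grows to $H^2$ once the gap exceeds a threshold of order $H^2\sqrt\alpha$, up to logarithms.

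Theorem 2 shows that the resulting complexity cannot be improved. For each $\epsilon$ and $\Delta$, a single MDP defeats all constant stepsizes. Thus a gap of order $\epsilon$ does not suffice for the minimax order: in the worst case, a gap of order $H\epsilon$ is needed.

The upper bound uses extrapolated tables, which turn the two coupled recursions into one monotone Bellman inequality that retains the action gaps. The lower bound uses a cascade of states that amplifies a small disagreement between the tables until it hides a much better action.

### 1.2 Related work

**Theory on double Q-learning:** The closest work is Zhao et al. (2021), whose synchronous algorithm we study. Weng et al. (2020) computed asymptotic mean-squared errors under a unique optimal policy. They used the fact that the recursion is linear once both greedy policies are optimal, as does the last step of our upper bound. Na and Lee (2024) analyzed a modified algorithm under i.i.d. sampling. Ren et al. (2021) showed, in a model with additive approximation noise, that underestimation at a rewarding self-loop creates non-optimal fixed points. The trap state in our lower bound is based on that phenomenon.

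**Tabular Q-learning:** Li et al. (2024) proved the sharp exponents $H^4$ for Q-learning and $H^3$ for TD learning, and named double Q-learning as a further direction. Monotone comparison arguments appear in Wainwright (2019), and Lee (2026) treats positive and negative errors separately. Our variance bound follows the total-variance idea of Azar et al. (2013), and the potential in Lemma 3 is the one used by Peng (2026). Chen et al. (2023) combine exponential moments with bootstrapping to control multiplicative noise, as we also do. These results do not cover the discontinuous two-table update.

## 2 Preliminaries on Double Q-learning

Consider an MDP with finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, at most $D$ state-action pairs, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$, may be random, and have mean $r(s,a)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. The norm $\|\cdot\|$ is the supremum norm, and inequalities between tables are entrywise.

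Fix an optimal deterministic policy $\pi^*$ and let $g(s,a)=V^*(s)-Q^*(s,a)$. The MDP has *action gap at least $\Delta$* if $g(s,a)\ge\Delta$ whenever $a\ne\pi^*(s)$. Every MDP satisfies this with $\Delta=0$, and we read $1/0$ as $\infty$.

**Double Q-learning:** We index the tables by $i\in\{A,B\}$ and identify $A=+1$ and $B=-1$, so that $-i$ denotes the other table. Let $\pi^i_t$ be greedy for $Q^i_t$, with ties broken by smallest index, and set
$$U^i_t(s)=Q^{-i}_t(s,\pi^i_t(s)).$$
At iteration $t$, each pair $(s,a)$ receives a fresh independent sample $(R_t,s'_t)$. An independent fair coin $\beta^A_t=1-\beta^B_t\in\{0,1\}$ selects the table to update:
$$Q^i_{t+1}(s,a)=Q^i_t(s,a)+\alpha\beta^i_t\big(R_t+\gamma U^i_t(s'_t)-Q^i_t(s,a)\big),\qquad \alpha\in(0,1).\tag{2}$$
The initial tables $Q_1^A,Q_1^B$ have arbitrary entries in $[0,H]$, and (2) preserves this range. Let $\mathcal F_t$ be the history before iteration $t$, and let $E_t=\max_i\|Q^i_t-Q^*\|$.

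## 3 Synchronous Double Q-learning

We first rewrite the error dynamics as a monotone system. We then state the finite-time bound and outline its proof.

### 3.1 Characterization of the Error Dynamics

With $\eta=\alpha/2$, the update (2) reads
$$Q^i_{t+1}=(1-\eta)Q^i_t+\eta(r+\gamma PU^i_t)+\eta\xi^i_t,\qquad \mathbb E[\xi^i_t\mid\mathcal F_t]=0.\tag{3}$$
Let $\sigma_*^2(s,a)=\mathrm{Var}(R_t+\gamma V^*(s'_t))$.

**Lemma 1.** *Entrywise, $|\xi^i_t|\le3H$ and $\mathbb E[(\xi^i_t)^2\mid\mathcal F_t]\le4\sigma_*^2+64E_t^2$.*

**Extrapolated errors:** Set $k=4H$ and define
$$x^i_t=Q^i_t+k(Q^i_t-Q^{-i}_t)-Q^*,\qquad y^i_t=Q^*-Q^i_t.$$
Also define $(\mathcal Mf)(s)=\max_a\{f(s,a)-g(s,a)\}$ and $\bar\gamma=\gamma(1+\frac1{2H})\le1-\frac1{2H}$.

**Definition 1.** Let $z_t=(z^1_t,\dots,z^4_t)$ be bounded adapted tables, and let $Z_t$ be their largest entry. They form a *$\kappa$-system at level $b$* if $E_t\le Z_t$ and, on the event $\{Z_t\le b\}$,
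$$z^l_{t+1}\le(1-\eta)z^l_t+\eta\sum_{m=1}^4W_{lm}P\mathcal Mz^m_t+\eta\zeta^l_t.\tag{4}$$
Here $W$ is a fixed nonnegative matrix with row sums at most $\bar\gamma$. Each $\zeta^l_t$ is a fixed linear combination of $\xi^A_t,\xi^B_t$ whose coefficients have absolute sum at most $\kappa$.

**Lemma 2.** *The tables $(x^A_t,x^B_t,y^A_t,y^B_t)$ form a $9H$-system at every level, and $Z_t\le5H^2$.*

Both lemmas are proved in Appendix A. Lemma 2 bounds double Q-learning by a Q-learning error recursion with the same gaps, twice the horizon, and noise amplified by $O(H)$.

### 3.2 Finite-time Analysis

**Theorem 1.** *There are universal constants $c_0,C_0,C_1>0$ with the following property. Suppose the action gap is at least $\Delta\in[0,1]$. Let $\delta\in(0,1)$, set*
$$\ell=\ln\frac{4D}{\alpha\delta},\qquad\omega=H^2\sqrt{\alpha\ell},$$
*and assume $\omega\le c_0$. Then for each $T\ge1$, with probability at least $1-\delta$,*
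$$E_T\le40H^2e^{-\alpha(T-1)/(13H)}+C_0\cdot\begin{cases}\omega/H,&\Delta\ge C_1\omega,\\ \omega\min\{\omega/\Delta,\sqrt H\},&\Delta<C_1\omega.\end{cases}\tag{5}$$

The first term is the geometrically decaying initial error. The second term falls from order $\omega\sqrt H$ to order $\omega$ as the gap increases. It then drops by a further factor $H$ at $\Delta=C_1\omega$, where both greedy policies become optimal.

**Corollary 1.** *Let $\epsilon\in(0,1]$ and $L=\ln\frac{4DH}{\epsilon\delta}$, and let $\Psi$ be as in (1). There are universal $c,C>0$ such that, with $\alpha=cH/(\Psi L)$, we have $\mathbb P(E_T\le\epsilon)\ge1-\delta$ for every*
$$T\ge C\,\Psi L\ln(2H/\epsilon).$$

*Proof.* Write $\Psi=H^5/\omega_*^2$, where
$$\omega_*=\min\{H\epsilon,\max\{\Delta,\sqrt{\epsilon\Delta},\epsilon/\sqrt H\}\}\le1.$$
Since $\ell\le6L+\ln(1/c)$, we have $\omega\le c'\omega_*$, where $c'\to0$ as $c\to0$. Take $c$ so small that $c'\le c_0$, $C_1c'<1$, $c'\le1$ and $C_0c'\le1/2$.

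If $\Delta\ge C_1\omega$, the second term of (5) is at most $C_0c'\epsilon\le\epsilon/2$. Otherwise $\Delta<\omega_*$, which forces $\omega_*\le\max\{\sqrt{\epsilon\Delta},\epsilon/\sqrt H\}$, and the same bound follows. The first term is at most $\epsilon/2$ for the stated $T$. $\square$

**Comparison with existing results:** Theorem 1 of Zhao et al. (2021) has the non-vanishing term $O(H^3\sqrt{\alpha\ln(2D/\delta)})$. This is $O(H\omega)$, except that our logarithm also contains $1/\alpha$. Up to constants and this logarithm, $\omega\le c_0$ is the range in which their bound beats the trivial bound $H$. Our initial-error term has a larger prefactor and a smaller rate constant, which does not affect the order of the complexity. Corollary 1 saves a factor of at least $H$ on every MDP, and a factor $H^4$ when $\Delta\ge H\epsilon$.

### 3.3 Proof Sketch of Theorem 1

The complete proof, in Appendix B, has four steps.

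**Step I: Deriving a template bound.** By Hölder's inequality, the log-moment generating functions of the entries in (4) satisfy a deterministic Bellman inequality. The maximum over actions costs $\ln\sum_ae^{-\theta g(s,a)}$ per backup, which is negligible when $\theta\Delta$ is large.

**Step II: Reducing the initial error.** The noise variance depends on the current error. Repeated halving brings the error to $\sqrt H$, after which this dependence is harmless.

**Step III: Optimizing over the gap.** Two choices of $\theta$ give the second case of (5).

**Step IV: Removing the amplification.** If $\Delta\ge C_1\omega$, both tables select $\pi^*$. The template then applies with $\kappa=1$.

## 4 A Matching Lower Bound

### 4.1 Finite-time Analysis

**Theorem 2.** *There are universal constants $H_0,c,C>0$ with the following property. Let $H\ge H_0$, $\epsilon\in(0,1]$, $\Delta\in[0,1]$ and $L\ge\ln(H/\epsilon)$. There is an MDP with at most $e^{CL}$ pairs, deterministic rewards in $[0,1]$ and action gap at least $\Delta$ on which (2), started from zero, satisfies*
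$$\mathbb P\big(\|Q^A_T-Q^*\|>\epsilon\big)\ge\tfrac12\qquad\text{for all }\alpha\in(0,1)\text{ and all }T\le c\,\Psi L\ln(H/\epsilon).$$

Let $T^\star$ be the least $T$ for which some constant stepsize achieves $\mathbb P(\|Q^A_T-Q^*\|\le\epsilon)\ge3/4$, from zero, on all MDPs with at most $D$ pairs and gap at least $\Delta$. Corollary 1 and Theorem 2, the latter with $L=(\ln D)/C$, give the following.

**Corollary 2.** *If $H\ge H_0$ and $D\ge(H/\epsilon)^C$, then $T^\star=\Theta(\Psi\ln D\,\ln(H/\epsilon))$, with universal constants.*

**Comparison with existing results:** Q-learning needs $\tilde O(H^4/\epsilon^2)$ iterations on every MDP (Li et al., 2024). Up to logarithms, double Q-learning is therefore slower in the worst case whenever $\Delta\ll\sqrt H\epsilon$.

### 4.2 Proof Idea of Theorem 2

Small stepsizes forget the initialization too slowly, and large stepsizes leave too much noise. For intermediate stepsizes we use many identical noisy actions, called *decoys*. The best decoy looks better than it is to the selecting table, while the other table evaluates it almost correctly. A small disagreement between the tables can therefore make one choose a decoy and the other the optimal action.

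A two-state cycle accumulates the resulting reward difference. A cascade of such cycles amplifies the disagreement from order $\mu$ to order $N\mu$. This keeps one table from selecting a rewarding self-loop, and causes an error of order $HN\mu$. The optimal actions in the cascade reach that self-loop with probability of order $1/N$. Their true gaps are thus of order $H\mu$, although the algorithm sees near-ties. Appendices D and E give the proof.

## 5 Discussion and Conclusion

We have determined how the worst-case complexity of synchronous double Q-learning depends on the horizon, the accuracy and the action gap. The algorithm reaches the minimax order when $\epsilon\le\Delta/H$, but it can spend order $H^5/\Delta^2$ iterations with an error comparable to the gap.

The lower bound concerns constant stepsizes. It uses polynomially many pairs and state-dependent action sets, and its constants are very large. We do not determine the complexity for a bounded number of actions. We also leave the asynchronous case open: the inequalities behind Lemma 2 do not depend on the sampling scheme, but Proposition 1 uses synchronous sampling.

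# Supplementary Materials

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $e=R_t+\gamma U^i_t(s'_t)-Q^i_t(s,a)$. Then $|e|\le H$ and $\xi^i_t=2\beta^i_te-\mathbb E[e\mid\mathcal F_t]$. Hence $|\xi^i_t|\le3H$ and $\mathbb E[(\xi_t^i)^2\mid\mathcal F_t]\le2\mathbb E[e^2\mid\mathcal F_t]$.

We have $U^i_t\le V^*+E_t$ and $U^i_t\ge\max_aQ^i_t-2E_t\ge V^*-3E_t$. Thus $e$ differs from $R_t+\gamma V^*(s'_t)-Q^*(s,a)$ by at most $4E_t$. This gives $\mathbb E[e^2\mid\mathcal F_t]\le2\sigma_*^2+32E_t^2$. $\square$

**Proof of Lemma 2.** Fix $s$ and omit $t$. Let $a=\pi^i(s)$ and $a'=\pi^{-i}(s)$. Since $U^i(s)\le Q^{-i}(s,a')$ and $U^{-i}(s)=Q^i(s,a')$,
$$\big((1+k)U^i-kU^{-i}-V^*\big)(s)\le x^{-i}(s,a')-g(s,a')\le\mathcal Mx^{-i}(s).\tag{6}$$
The definition of $x^i$ gives the identity
$$k\big(V^*(s)-U^i(s)\big)=x^i(s,a)-g(s,a)+(1+k)\big(V^*(s)-Q^i(s,a)\big).$$
Also $V^*(s)-Q^i(s,a)\le y^i(s,\pi^*(s))\le\mathcal My^i(s)$. Therefore
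$$V^*-U^i\le\tfrac1k\mathcal Mx^i+\big(1+\tfrac1k\big)\mathcal My^i.\tag{7}$$
Combining (3), (6), (7) and $Q^*=r+\gamma PV^*$ yields
$$\begin{aligned}x^i_{t+1}&\le(1-\eta)x^i_t+\eta\gamma P\mathcal Mx^{-i}_t+\eta\big((1+k)\xi^i_t-k\xi^{-i}_t\big),\\ y^i_{t+1}&\le(1-\eta)y^i_t+\eta\gamma P\big(\tfrac1k\mathcal Mx^i_t+(1+\tfrac1k)\mathcal My^i_t\big)-\eta\xi^i_t.\end{aligned}$$
This is (4), because $\gamma(1+2/k)=\bar\gamma$ and $1+2k\le9H$.

Finally, $Q^*-Q^i=y^i$ and $Q^i-Q^*=\frac{(1+k)x^i+kx^{-i}}{1+2k}$. Hence $E_t\le Z_t\le(1+k)H\le5H^2$. $\square$

## B Proof of Theorem 1

We take $c_0$ sufficiently small throughout. Note that $\alpha\le c_0^2H^{-4}$.

**Step I: Deriving a template bound.** Define
$$h=1-\frac{\alpha}{4H},\qquad\Lambda(\theta)=\max_s\ln\sum_ae^{-\theta g(s,a)}.$$
Always $0\le\Lambda(\theta)\le\ell$. If $\theta\Delta\ge\ell$, then $\Lambda(\theta)\le De^{-\ell}\le1/H$.

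**Proposition 1.** *Consider a $\kappa$-system at level $b>0$. Fix $t\ge t_0$ and $0<\theta\le2/(3\alpha\kappa H)$. Let $G_t$ be the event that $Z_u\le b$ for all $t_0\le u\le\max\{t_0,t-1\}$. Outside an event of probability $\alpha^4\delta$, the event $G_t$ implies*
$$Z_t\le bh^{t-t_0}+68\,\theta\alpha\kappa^2H\max\{H,b^2\}+\frac{2H\Lambda(\theta)+4\ell}{\theta}.\tag{8}$$

*Proof.* See Appendix C. $\square$

First suppose $T\le\alpha^{-2}$. Set
$$n=\lceil8H/\alpha\rceil,\quad m_0=\lceil\log_2(5H^{3/2})\rceil,\quad b_m=5H^22^{-m},\quad\tau_t=10H^22^{-(t-1)/n}.$$
Then $h^n\le1/4$ and $\tau_t\le10H^2e^{-\alpha(t-1)/(13H)}$. We apply Proposition 1 at most $(m_0+2)T\le\alpha^{-4}$ times, always with deterministic parameters. We work outside the union of the exceptional events, which has probability at most $\delta$.

**Step II: Reducing the initial error.** Use the system of Lemma 2. We claim that $Z_t\le b_m$ for $1+mn\le t\le T$ and $m\le m_0$. This holds for $m=0$.

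Suppose it holds for some $m<m_0$, so that $b_m\ge\sqrt H$. Apply (8) with $b=b_m$, $t_0=1+mn$ and $\theta=48H\ell/b_m$. This $\theta$ is admissible because $\alpha\ell H^3\le c_0^2$. For $t\ge t_0+n$, the three terms are at most $b_m/4$, $68\cdot48\cdot81\,\omega^2b_m$ and $b_m/8$. Their sum is at most $b_m/2$, which proves the claim.

In particular, $Z_t\le\tau_t$ for $t\le\min\{t_1,T\}$, where $t_1=1+m_0n$.

**Step III: Optimizing over the gap.** Apply (8) with $t_0=t_1$ and $b=b_{m_0}\le\sqrt H$. Take $\theta=\ell/\lambda$ with $\lambda\ge\omega/\sqrt H$, which is admissible because $\theta\alpha H^2\le\omega$.

The first term is at most $\tau_t$ and the second equals $5508\,\omega^2/\lambda$. The third is at most $6H\lambda$, and at most $6\lambda$ if $\lambda\le\Delta$. Choose $\lambda=\omega/\sqrt H$ if $\Delta<\omega/\sqrt H$, and $\lambda=\min\{\omega,\Delta\}$ otherwise. With $C_2=5514$ we obtain, for all $t\le T$,
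$$E_t\le\tau_t+C_2\,\omega\min\big\{\sqrt H,\max\{1,\omega/\Delta\}\big\}.\tag{9}$$
Set $C_1=6C_2$. If $\Delta<C_1\omega$, then (9) proves (5) with $C_0=C_1C_2$.

**Step IV: Removing the amplification.** Suppose $\Delta\ge C_1\omega$. Then (9) gives $E_t\le\tau_t+\Delta/6$. Let $t_2$ be the first time at which $\tau_t\le\Delta/6$, so that $\tau_{t_2}\ge\Delta/12$. If $T<t_2$, then $E_T\le2\tau_T$ and we are done. Otherwise $E_t\le\Delta/3$ on $[t_2,T]$.

Whenever $E_t\le\Delta/3$, both greedy policies equal $\pi^*$, and so
$$\pm(V^*-U^i_t)(s)=\pm y^{-i}_t(s,\pi^*(s))\le\mathcal M(\pm y_t^{-i})(s).$$
By (3), the tables $(y^A_t,y^B_t,-y^A_t,-y^B_t)$ form a $1$-system at level $\Delta/3$, with largest entry $E_t$. Apply (8) with $t_0=t_2$ and $\theta=H\ell/\omega$. This $\theta$ is admissible and satisfies $\theta\Delta\ge\ell$. We get
$$E_T\le\tfrac\Delta3h^{T-t_2}+74\,\omega/H\le4\tau_T+74\,\omega/H.$$

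It remains to treat $T>\alpha^{-2}$. Condition on the history at time $T-\lfloor\alpha^{-2}\rfloor+1$ and apply the result just proved from that time. The initial-error term is at most
$$40H^2e^{-1/(26\alpha H)}\le1040\,\alpha H^3\le1040\,\omega/H.$$
Both cases of (5) absorb this after enlarging $C_0$. $\square$

## C Proof of Proposition 1

We use the following variant of the variance bound of Peng (2026).

**Lemma 3.** *Let $\psi=H^2-(H-Q^*)^2$ and $\bar\psi(s)=\max_a\psi(s,a)$. Then $0\le\psi\le H^2$ and $\sigma_*^2+\bar\gamma P\bar\psi\le\psi+H/2$.*

*Proof.* We have $0\le H-R_t-\gamma V^*(s'_t)\le(1-\gamma)H+\gamma(H-V^*(s'_t))$. Square, use convexity and take expectations:
$$\sigma_*^2+(H-Q^*)^2\le H+\gamma P(H-V^*)^2=H^2-\gamma P\bar\psi.$$
The claim follows since $(\bar\gamma-\gamma)H^2\le H/2$. $\square$

**Proof of Proposition 1.** We may assume $\mathbb P(G_t)>0$. For $t_0\le u\le t$, define entrywise
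$$\phi^l_u=\theta^{-1}\ln\mathbb E\big[e^{\theta z^l_u}\mathbf 1_{G_u}\big],\qquad v=2\theta\alpha\kappa^2.$$
The event $G_{u+1}$ belongs to $\mathcal F_u$, is contained in $G_u$, and implies $E_u\le Z_u\le b$. We have $|\theta\eta\zeta^l_u|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Lemma 1 therefore gives, on $G_{u+1}$,
$$\mathbb E[e^{\theta\eta\zeta^l_u}\mid\mathcal F_u]\le\exp\big(\theta\eta v(\sigma_*^2+16b^2)\big).$$
Bounding a maximum by a sum gives
$$\mathbb E\big[e^{\theta\mathcal Mz^m_u(s)}\mathbf 1_{G_u}\big]\le\exp\big(\Lambda(\theta)+\theta\max_a\phi^m_u(s,a)\big).$$

Now exponentiate (4), condition on $\mathcal F_u$, and enlarge $G_{u+1}$ to $G_u$. Apply Hölder's inequality with the weights $1-\eta$ and $\eta W_{lm}P(s'\mid s,a)$. They sum to at most one, and the remaining weight is placed on $\mathbf 1_{G_u}$. This yields
$$\phi^l_{u+1}\le(1-\eta)\phi^l_u+\eta\sum_mW_{lm}P\max_a\phi^m_u+\eta\big(\Lambda(\theta)/\theta+v\sigma_*^2+16vb^2\big).\tag{10}$$

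Let $f=\Lambda(\theta)/\theta+vH/2+16vb^2$ and $p_u=bh^{u-t_0}+2Hf$. We show by induction that $\phi^l_u\le v\psi+p_u$. This holds at $t_0$, since $\phi^l_{t_0}\le b$. If it holds at $u$, then (10) and Lemma 3 give
$$\phi^l_{u+1}\le v\psi+(1-\eta+\eta\bar\gamma)p_u+\eta f\le v\psi+hp_u+\eta f=v\psi+p_{u+1}.$$
Hence
$$\phi^l_t\le bh^{t-t_0}+34vH\max\{H,b^2\}+2H\Lambda(\theta)/\theta.$$
Markov's inequality and a union bound over at most $4D$ entries give (8), with failure probability at most $4De^{-4\ell}\le\alpha^4\delta$. $\square$

## D Proof of Theorem 2

From now on, the tables start at zero and $H$ is sufficiently large. Define
$$F^i_t[f]=\sum_{u<t}w^i_{t,u}f_u,\qquad w^i_{t,u}=\alpha\beta^i_u\prod_{u<v<t}(1-\alpha\beta^i_v).$$
Then $Q^i_t(s,a)=F^i_t[r(s,a)+\gamma U^i(s')]$. The weights are at most $\alpha$ and sum to at most one.

An absorbing state with one action and reward $r$ has entries $rH(1-d^i_t)$, where $d^i_1=1$ and
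$$d^i_{t+1}=(1-\alpha\beta^i_t)d^i_t+\alpha\beta^i_t\gamma d^{-i}_t.$$
These numbers depend only on the coins, and satisfy
$$d^i_t=1-F^i_t[1]+\gamma F^i_t[d^{-i}],\qquad 1\ge d^i_t\ge(1-\alpha/H)^{t-1}\ge e^{-2\alpha(t-1)/H}.\tag{11}$$

The main construction is easier to state with signed, unnormalized rewards.

**Proposition 2.** *There are universal constants $c_1\in(0,1/100]$ and $C_3$ with the following property. For large $H$, $L\ge\ln H$ and $N=2^J\le2H$ with integer $J\ge0$, there are MDPs $\mathcal C_\nu$, $\nu=1,2,\dots$, such that:*

*(a) $\mathcal C_\nu$ has at most $e^{C_3L}$ pairs, action gap at least $c_1H$, and deterministic rewards of absolute value at most $\max\{\nu/H,C_3N\}$.*

*(b) If $\alpha L\le864/H^2$ and $T\le e^{8L}$, there are $\nu\le C_3\sqrt{N/(\alpha L)}$ and a set of coin sequences of probability at least $3/4$ with the following property. Given any sequence in this set, some entry of $Q^*-Q^A_T$ in $\mathcal C_\nu$ is at least $NH/100$ with probability at least $e^{-C_3L}$.*

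*Proof.* See Appendix E. $\square$

**Step I: Constructing the MDP.** Let $\Delta'=\max\{\Delta,\epsilon/H\}$ and $\mu=2\Delta'/(c_1H)$. Let $N$ be the least number in $\{1,2,4,\dots\}$ with $N\ge\epsilon/\Delta'$. Then
$$N\le2H,\qquad\epsilon\le N\Delta'\le2,\qquad N\Delta'^2\le2\max\{\Delta^2,\epsilon\Delta,\epsilon^2/H\}.\tag{12}$$
Take the disjoint union of the following parts.

1. Two absorbing states with rewards $1$ and $0$, and $\lceil e^{4L}\rceil$ *probe* states. A probe has reward $0$ and moves to each absorbing state with probability $1/2$. All these states have one action.
2. For each positive integer $\nu\le H/(2\mu)$, a collection of $\lceil2e^{C_3L}\rceil$ copies of $\mathcal C_\nu$, with every reward $r$ replaced by $1/2+\mu r$.

The rewards lie in $[0,1]$, since $\mu\nu/H\le1/2$ and $\mu N=O(1/H)$. The gap is at least $2\Delta'$. There are $e^{O(L)}$ pairs, since $H/(2\mu)\le e^{3L}$. Also, $T\le c\Psi L\ln(H/\epsilon)$ implies $T\le e^{8L}$.

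By induction on $t$, the change of rewards replaces $Q^i_t$ by $\frac H2(1-d^i_t)+\mu Q^i_t$ and preserves all greedy actions. It replaces $Q^*$ by $\frac H2+\mu Q^*$. An underestimate of $NH/100$ therefore becomes an underestimate of at least $\mu NH/100\ge2\epsilon$.

**Step II: Small stepsizes.** Suppose $\alpha L\le H/(2c\Psi)$. Then $2\alpha T/H\le\ln(H/\epsilon)$. By (11), the error $Hd^A_T$ at the absorbing state with reward $1$ exceeds $\epsilon$.

**Step III: Large stepsizes.** Suppose $\alpha L>864\epsilon^2/H^2$, and condition on the coins. We may assume $Hd^A_T\le1$, since otherwise the error already exceeds $\epsilon$.

List the updates of $A$ backward in time. The entry of a probe is $\sum_{m\ge0}w_m(1+\chi_m)/2$, where the $\chi_m$ are independent uniform signs and $0\le w_m\le\alpha(1-\alpha)^mH$. Moreover,
$$\sum_mw_m=H(1-d_T^A)-F_T^A[1]\ge H-2.$$
The first $\lceil2/\alpha\rceil$ weights therefore sum to at least $H-2-e^{-2}H\ge H/3$.

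Split these indices into $\lceil L\rceil$ possibly empty groups of size at most $1+3/(\alpha L)$. A sum $S$ of weighted signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality and symmetry, each group sum is at least half the Euclidean norm of its weights with probability at least $3/32$. The remaining sum is nonnegative with probability at least $1/2$.

By Cauchy–Schwarz, with probability at least $\frac12(3/32)^{L+1}\ge e^{-4L}$ the probe exceeds its conditional mean by at least
$$\frac{H}{12\sqrt{1+3/(\alpha L)}}>\epsilon.$$
The same holds below the mean, and one of these two events forces an error above $\epsilon$. The probes are conditionally independent, so some probe has error above $\epsilon$ with probability at least $1-1/e$.

**Step IV: Intermediate stepsizes.** Suppose $H/(2c\Psi)<\alpha L\le864\epsilon^2/H^2$. For $c\le1/1728$ this forces $\Psi>H^3/\epsilon^2$, so
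$$H^5/\Psi=\max\{\Delta^2,\epsilon\Delta,\epsilon^2/H\}.$$
By (12), $\alpha L\ge N\Delta'^2/(4cH^4)$. The integer in Proposition 2(b) thus satisfies $\nu\le2C_3\sqrt c\,H^2/\Delta'\le H/(2\mu)$ when $c$ is small.

The copies of this $\mathcal C_\nu$ are independent given the coins. Some copy therefore has error above $\epsilon$ with probability at least $\frac34(1-e^{-2})>\frac12$. $\square$

## E Proof of Proposition 2

We use two classical inequalities.

**Lemma 4.** *(a) (Freedman, 1975.) Let $S$ be a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. Then $\mathbb P(S\ge x)\le\exp(-x^2/(2v+2bx/3))$ for $x>0$.*

*(b) (Kolmogorov; see Ledoux and Talagrand, 1991, Lemma 8.1.) For each $a>0$ there are $x_0,a_0>0$ such that the following holds. Let $S$ be a finite sum of independent centered variables bounded in absolute value by $b$, and let $v=\mathrm{Var}(S)$. If $x\ge x_0\sqrt v$ and $xb\le a_0v$, then $\mathbb P(S>x)\ge\exp(-(1+a)x^2/(2v))$.*

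**Step I: Constructing $\mathcal C_\nu$.** For $0\le j\le J$, set
$$q_j=2^{-j}/4,\qquad\lambda_j=\gamma(1-2q_j),\qquad\rho_j=8/q_j,\qquad j^-=\max\{j-1,0\}.$$
Then $\rho_J=32N$. Since $q_j\ge1/(8H)$, we have $2q_j\le1-\lambda_j\le10q_j$. Also set
$$\iota=\tfrac1{200},\quad K=\lceil e^{20L/\iota^2}\rceil,\quad r_0=\tfrac N{40},\quad\Gamma=4e^{400}\rho_J,\quad p=\frac{\iota^2}{6\Gamma}.$$
With $\sigma\in\{+1,-1\}$, the MDP is as follows.

| State | Action | Reward | Next state: probability |
|---|---|---|---|
| $\mathsf o$ | single | $0$ | absorbing |
| $\mathsf e_\pm$ | single | $\pm\nu/H$ | absorbing |
| clock $\mathsf c$ | single | $\Gamma/\gamma$ | absorbing |
| source $\mathsf s_\sigma$ | single | $0$ | $\mathsf e_+,\mathsf e_-$: $p/2$ each |
| $(j,\sigma)$ | $0$ | $1/2$ | $(j,-\sigma)$: $1-2q_j$; $\mathsf z$: $p$ |
| $(j,\sigma)$ | decoys $1,\dots,K$ | $-1/2$ | $(j,-\sigma)$: $1-2q_j$; $(j^-,-\sigma)$: $q_j$; $\mathsf e_+,\mathsf e_-$: $p/2$ each |
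| trap $\mathsf z$ | leave | $0$ | $(J,+1)$: $1$ |
| trap $\mathsf z$ | stay | $r_0-\Gamma$ | $\mathsf z$: $\gamma$; $\mathsf c$: $1/H$ |

Every action at $(0,\sigma)$ also moves to $\mathsf s_\sigma$ with probability $1/8$. Probabilities with the same destination are added, and all unassigned probability goes to $\mathsf o$. The two states $(j,\pm1)$ form *stage $j$*.

Consider the policy that uses action $0$ and "stay". The sources have value zero, and the trap and the stages have values
$$V_{\mathsf z}=\frac{r_0}{1-\gamma^2}\ge\frac{NH}{80},\qquad V_j=\frac{1/2+\gamma pV_{\mathsf z}}{1-\lambda_j}.$$
Since $V_{j^-}\le V_j$ and $1-\lambda_j\ge2q_j$, the advantage of action $0$ over a decoy is
$$1+\gamma pV_{\mathsf z}-\gamma q_jV_{j^-}\ge\gamma pV_{\mathsf z}/2.$$
The value of "leave" is at most $V_J\le2N(1/2+pV_{\mathsf z})\le V_{\mathsf z}/2$. The policy is thus greedy for its own Q-function, and hence optimal. Since $pN$ is a universal constant, the gap is at least $c_1H$. The other claims in (a) are immediate.

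For (b), take $\nu=\lceil(\alpha p\ln K)^{-1/2}\rceil$. Below, $o(1)$ refers to $H\to\infty$, uniformly in all other parameters. Since $\alpha LH\le864/H$, we have $\nu=O(\sqrt{N/(\alpha L)})$ and
$$1\le\nu^2\alpha p\ln K=1+o(1),\qquad\alpha\nu\ln K=o(1),\qquad p\nu\to\infty.\tag{13}$$

**Step II: Fixing the coins.** Divide time into *rounds* of $\lfloor1/(2\alpha)\rfloor$ iterations. Require that each of the first $T$ rounds contain at least $1/(5\alpha)$ updates of each table. By Hoeffding's inequality, this fails with probability at most $2e^{8L-\Omega(1/\alpha)}=o(1)$. Fix such a coin sequence. In each table, one round multiplies the weight of the past by at most $e^{-1/5}\le5/6$.

**Lemma 5.** *Consider finitely many sequences, each attached to a table $i$ and satisfying $v_{t+1}=(1-\alpha\beta^i_t)v_t+\alpha\beta^i_tf_t$. Let $\bar v_t$ be the largest of their positive parts, and let $\lambda\in[0,1]$. As long as all targets satisfy $f_t\le\lambda\bar v_t$, the number $\bar v_t$ does not increase, and each full round multiplies it by at most $1-(1-\lambda)/6$.*

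*Proof.* The first claim follows by convexity. If a round starts at $\bar v$, every sequence therefore ends at most at $\frac56\bar v+\frac16\lambda\bar v$. $\square$

Let $t_1$ be the first time after $\lceil6H\ln(7/\iota^2)\rceil$ rounds, and let $\mathcal W$ consist of the next 200 rounds. Let $t_2$ be the first time after a further $160N$ rounds. At most $400H$ rounds precede $t_2$. Lemma 5 and (11) give, for $t\le T$,
$$d^i_t\le\iota^2/7\quad(t\ge t_1),\qquad d^i_t\ge e^{-400}\quad(t\le t_2).\tag{14}$$

**Step III: Changing the measure.** For any pair, let $X_u=\mathbf 1\{s'_u=\mathsf e_+\}-\mathbf 1\{s'_u=\mathsf e_-\}$. Transitions to $\mathsf e_\pm$ contribute
$$n^i_t=F^i_t[\gamma\nu(1-d^{-i})X]$$
to the entry of that pair. Given the coins, this is a sum of independent variables.

Let $\vartheta=30/(\gamma p\nu)=o(1)$. Define $\mathbb P'$ by changing only the samples of the two sources during $\mathcal W$. When table $i$ is updated, source $\mathsf s_\sigma$ has $X_u=\pm1$ with probabilities $p(1\pm i\sigma\vartheta)/2$. At most $200/\alpha$ samples change, so by (13),
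$$\mathbb E[(d\mathbb P'/d\mathbb P)^2]\le(1+p\vartheta^2)^{200/\alpha}=e^{O(L)}.$$
By Cauchy–Schwarz, an event of $\mathbb P'$-probability at least $1/2$ has $\mathbb P$-probability at least $e^{-O(L)}$. It thus suffices to prove the claimed underestimate with $\mathbb P'$-probability $1-o(1)$.

**Step IV: Controlling the noise.** Let $\tau$ be the first time at which any of the following bounds fails:
$$|U^i_t(j,\sigma)|\le\rho_j,\qquad|U^i_t(\mathsf s_\sigma)|\le32,\qquad-3\Gamma\le U^i_t(\mathsf z)\le\rho_J.\tag{15}$$
We show that (16)–(20) below hold together with probability $1-o(1)$. There are at most $e^{9L}$ combinations of a time $t\le T$, a table, a state and a choice of signs.

*Decoys.* The weights satisfy $\sum_u(w^i_{t,u})^2=\frac{\alpha}{2-\alpha}\big(1-(1-F^i_t[1])^2\big)$. Together with (11), this gives
$$\frac\alpha2(1-6d^i_t)\le\sum_u(w^i_{t,u})^2-2\alpha F^i_t[d^{-i}]\le\sum_u(w^i_{t,u})^2(1-d^{-i}_u)^2\le\frac\alpha{2-\alpha}.$$
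By (13) and (14), the variance of $n^i_t(a)$ for a decoy $a$ is at most $(1+o(1))/(2\ln K)$. For $t\ge t_1$ it is at least $(1-\iota^2)/(2\ln K)$.

The variables $n^A_t(a)$ and $n^B_t(a)$ use disjoint samples. By Lemma 4(a), each combination $\pm n^i_t(a)\pm\iota n^{-i}_t(a)$ exceeds $1+\iota^2$ with probability at most $K^{-1-\iota^2/2}$.

For $t\ge t_1$, Lemma 4(b) with parameter $\iota^2/2$ applies by (13), and gives $\mathbb P'(n^i_t(a)>1-\iota^2)\ge K^{-1+\iota^2/2}$. The $K$ decoys are independent, so all of them miss this threshold with probability at most $\exp(-K^{\iota^2/2})$.

Since $K^{\iota^2/2}\ge e^{10L}$, a union bound gives, at every stage state,
$$|n^i_t(a)|+\iota|n^{-i}_t(a)|\le1+\iota^2\quad(a\ge1,\ t\le T),\qquad\max_{a\ge1}n^i_t(a)\ge1-\iota^2\quad(t_1\le t\le T).\tag{16}$$

*Sources.* The same variance upper bound holds for the sources. Lemma 4(a) gives, with failure probability at most $2K^{-\iota^2/2}$ for each $t,i,\sigma$,
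$$\big|Q^i_t(\mathsf s_\sigma)-30\,i\sigma F^i_t[(1-d^{-i})\mathbf 1_{\mathcal W}]\big|\le\iota.\tag{17}$$

*Other transitions.* For an action in stage $j$, center the variable $\gamma U^i_u(s'_u)\mathbf 1\{s'_u\notin\{\mathsf e_+,\mathsf e_-\}\}$ conditionally on the past, and multiply it by $\mathbf 1\{u<\tau\}$. The result has size $O(N)$ and conditional variance $O(q_j\rho_j^2+p\Gamma^2)=O(N)$. By Lemma 4(a), its $F^i_t$-average has size
$$O(\sqrt{\alpha LN}+\alpha LN)=o(1),$$
except with probability $2e^{-10L}$. For "stay", the corresponding variable has size $O(NH)$ and variance $O(N^2H)$, so its average is $o(N)$.

We apply these bounds to action $0$ and to "stay". For the decoys we use failure probability $2e^{-10L}/K$, which changes only the constants because $\ln K=O(L)$.

Define
$$Y^i_t(j,\sigma)=F^i_t[U^i(j,-\sigma)],\qquad f^i_t(\sigma)=\tfrac\gamma8F^i_t[U^i(\mathsf s_\sigma)],$$
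$$S^i_t(j,\sigma)=\lambda_jY^i_t(j,\sigma)+\mathbf 1\{j=0\}f^i_t(\sigma).$$
For $t\le\min\{\tau,T\}$ and $a\ge1$, we have shown that
$$Q^i_t((j,\sigma),0)=S^i_t(j,\sigma)+\tfrac12F^i_t[1]+\gamma pF^i_t[U^i(\mathsf z)]+o(1),\tag{18}$$
$$Q^i_t((j,\sigma),a)=S^i_t(j,\sigma)-\tfrac12F^i_t[1]+\gamma q_jY^i_t(j^-,\sigma)+n^i_t(a)+o(1),\tag{19}$$
$$Q^i_t(\mathsf z,\text{stay})=F^i_t[r_0-\Gamma d^{-i}+\gamma^2U^i(\mathsf z)]+o(N).\tag{20}$$
The rest of the proof is deterministic and concerns times $t\le\min\{\tau,T\}$.

By (15) at earlier times, $|Y^i_t(j,\sigma)|\le\rho_j$ and $|f^i_t(\sigma)|\le4$, and the trap term in (18) has size at most $3\Gamma p=\iota^2/2$. Every entry in stage $j$ therefore has absolute value at most $(1-q_j)\rho_j+6\le\rho_j$. Together with (17), this shows that the first two bounds in (15) hold at time $t$.

**Step V: Amplifying the disagreement.** Let $t\ge t_1$. By (11) and (14), up to an error of at most $\iota^2$, the entries (18) and (19) equal
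$$S^i_t(j,\sigma)+\tfrac12\qquad\text{and}\qquad S^i_t(j,\sigma)-\tfrac12+\gamma q_jY^i_t(j^-,\sigma)+n^i_t(a).\tag{21}$$
If table $i$ selects a decoy $a$, then (16) and (19) give $n^i_t(a)\ge1-2\iota^2$. By (16) again,
$$|n^{-i}_t(a)|\le3\iota.\tag{22}$$
Also, (17) implies $-i\sigma f^i_t(\sigma)\ge-\iota$.

Define
$$m_t(j)=\min_{i,\sigma}\{-i\sigma Y^i_t(j,\sigma)\},\qquad m_j^*=\frac1{4(1-\lambda_j)}\ge\frac1{40q_j}.$$
The *deficit* $(m^*_j-m_t(j))_+$ is at most $m_j^*+\rho_j\le321m_j^*$. Call stage $j$ *active* if its deficit is at most $m_j^*/2$.

*Claim. If stage $j^-$ is active at time $t$, then for all $i$ and $\sigma$,*
$$i\sigma U^i_t(j,\sigma)\ge\lambda_jm_t(j)+\tfrac14.\tag{23}$$

Indeed, $\gamma q_jm_t(j^-)\ge\gamma/160\ge\iota/2>3\iota^2$. There are two cases.

- If $i\sigma=1$, the term $\gamma q_jY^i_t(j^-,\sigma)$ is at most $-\iota/2$. By (16) and (21), table $i$ selects action $0$. Evaluating it in table $-i$ gives $U^i_t(j,\sigma)\ge\lambda_jm_t(j)+\frac12-\iota-\iota^2$.
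- If $i\sigma=-1$, that term is at least $\iota/2$, so table $i$ selects a decoy. In table $-i$ the corresponding term is negative. By (22), $-U^i_t(j,\sigma)\ge\lambda_jm_t(j)+\frac12-4\iota-\iota^2$.

This proves the claim.

The sequence $m_j^*+i\sigma Y^i_t(j,\sigma)$ is updated toward $m_j^*+i\sigma U^i_t(j,-\sigma)$. Under (23), this target is at most $\lambda_j(m_j^*-m_t(j))$. Hence, while stage $j^-$ is active, Lemma 5 applies to the deficit of stage $j$ with $\lambda=\lambda_j$.

We next activate stage $0$. During $\mathcal W$, after its first 10 rounds, (17) gives $i\sigma Q^i_t(\mathsf s_\sigma)\ge24$, because $1-(5/6)^{10}>0.83$. After 20 rounds we therefore have $-i\sigma f^i_t(\sigma)\ge1$. For the remaining 180 rounds, whichever actions are selected, (21) and (22) give
$$i\sigma U^i_t(0,\sigma)\ge\lambda_0m_t(0)+q_0\min\{m_t(0),0\}+\tfrac14.$$
Since $\lambda_0+q_0\le3/4$, Lemma 5 applies to the deficit of stage $0$ with $\lambda=3/4$. As $321(23/24)^{180}<1/2$, stage $0$ is active at the end of $\mathcal W$. It then stays active by the claim, because $0^-=0$.

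Once stage $j-1$ is permanently active, stage $j$ becomes permanently active within $20/q_j$ rounds, since $321(1-q_j/3)^{20/q_j}<1/2$. These durations sum to at most $160N$. Hence $m_t(J)\ge1/(80q_J)=N/20$ for $t\ge t_2$. Since $Q^i_t(\mathsf z,\text{leave})=\gamma Y^i_t(J,-1)$, we conclude that
$$Q^A_t(\mathsf z,\text{leave})\ge\gamma N/20,\qquad Q^B_t(\mathsf z,\text{leave})\le-\gamma N/20\qquad(t\ge t_2).\tag{24}$$

**Step VI: Maintaining the trap.** We show that table $A$ selects "leave" at all times after the first round.

For $u\le t_2$, (14) bounds the integrand in (20) by $r_0-4\rho_J+\rho_J\le-2\rho_J$. Thus, for $t\le t_2$,
$$Q^i_t(\mathsf z,\text{stay})\le-2\rho_JF^i_t[1]+o(N),\qquad Q^i_t(\mathsf z,\text{leave})\ge-\rho_JF^i_t[1].$$
After the first round $F^i_t[1]\ge1/6$, so both tables select "leave" up to time $t_2$.

For $t>t_2$, argue by induction. If $A$ selects "leave" at all $u\in[t_2,t)$, then (24) gives $U^A_u(\mathsf z)<0$ at those times. The integrand in (20) for table $A$ is then at most $r_0$ at all $u<t$. Therefore
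$$Q^A_t(\mathsf z,\text{stay})\le r_0+o(N)<\gamma N/20\le Q^A_t(\mathsf z,\text{leave}),$$
and $A$ selects "leave" at time $t$ as well.

It remains to verify the last bound in (15). Both "leave" entries lie in $[-\rho_J,\rho_J]$. The first round carries total weight at most $1/2$ in every average $F^i_t$. During that round, (20) therefore places both "stay" entries in $[-2\Gamma-o(N),o(N)]$.

After the first round, $A$ selects "leave", so $|U^A_t(\mathsf z)|\le\rho_J$ and the only "stay" entry that can be evaluated is that of table $A$. By (20),
$$-\Gamma-\tfrac32\Gamma-\rho_J-o(N)\le Q^A_t(\mathsf z,\text{stay})\le r_0+o(N).$$
All these intervals lie in $[-3\Gamma,\rho_J]$.

Thus (15) holds at every $t\le\min\{\tau,T\}$, which means that $\tau>T$. Finally,
$$Q^*(\mathsf z,\text{stay})-Q^A_T(\mathsf z,\text{stay})\ge\frac{NH}{80}-32N\ge\frac{NH}{100}$$
with $\mathbb P'$-probability $1-o(1)$. By Step III, this proves (b). $\square$
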